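\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\edom}{\epsilon_{\mathrm{dom}}}
\newcommand{\ecom}{\epsilon_{\mathrm{compat}}}
\newcommand{\err}{\operatorname{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{Doubly Robust Off-Policy Actor-Critic without Derivative Critics:\\
Near-Optimal Gap and Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy actor-critic methods approximate a value function and a density ratio, and the two errors $\epsilon_q$ and $\epsilon_\rho$ limit the quality of the learned policy. The doubly robust algorithm of Xu, Yang, Wang and Liang (2021) also approximates the derivatives of both functions in the policy parameter, with errors $\epsilon_{d_q}$ and $\epsilon_{d_\rho}$. Beyond the error of the policy class, its guarantee is a gap of order $\epsilon+\epsilon_\rho\epsilon_{d_q}+\epsilon_{d_\rho}\epsilon_q+\epsilon_\rho\epsilon_q$ after $O(\epsilon^{-4})$ samples. We remove both derivative errors and reduce the sample complexity to $\widetilde O(\epsilon^{-2})$. In the same behavior-agnostic setting with linear critics, we give a single-loop, single-timescale algorithm whose last iterate has gap $\widetilde O(\epsilon+\epsilon_\rho\epsilon_q)$ beyond the error of the policy class, with high probability. The policy class is measured only on a level set of the objective, so the bound can certify improvement over the initial policy. A lower bound shows that the product $\epsilon_\rho\epsilon_q$ and the rate $\epsilon^{-2}$ are both optimal up to logarithmic factors. We also give an example in which the expected doubly robust gradient stalls at the square root of the gap that our algorithm attains.
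\end{abstract}

\section{Introduction}
In many applications of reinforcement learning, a policy must be improved using transitions collected by an unknown mechanism. The policy gradient is an expectation under the current policy, so an off-policy actor-critic method has to correct for the difference in distributions. Provably convergent methods do this by learning a weight function together with the value function \citep{liu2019,zhang2020}. They inherit the approximation errors of both.

Doubly robust methods replace a sum of errors by products. \citet{xu2021} established such a property for the final output of an actor-critic algorithm, DR-Off-PAC. Their global convergence theorem (Theorem 3 there) states that $O(\epsilon^{-4})$ samples give
\begin{equation}\label{eq:old}
J(\pi^*)-\E J(\hat w)\le \frac{\ecom}{1-\gamma}
+O\big(\epsilon_\rho\epsilon_{d_q}+\epsilon_{d_\rho}\epsilon_q+\epsilon_\rho\epsilon_q\big)+\epsilon .
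\end{equation}
Here $\ecom$ measures the policy class, $\epsilon_q$ and $\epsilon_\rho$ are the approximation errors of the value function and the density ratio, and $\epsilon_{d_q}$ and $\epsilon_{d_\rho}$ are those of their derivatives in the policy parameter. The derivative errors can be much larger than the other two. They do not arise in the \emph{evaluation} of a fixed policy, where the bias is of order $\epsilon_\rho\epsilon_q$ \citep{tang2020}.

\emph{The first question of this paper is whether an efficient actor-critic algorithm can optimize a policy with the same error $\epsilon_\rho\epsilon_q$ that is incurred in evaluating one.}

The remaining terms in \eqref{eq:old} also leave room for improvement. The rate $\epsilon^{-2}$ is now known for single-timescale actor-critic in tabular problems \citep{kumar2026,hamza2026}, but those results do not address misspecified critics. Moreover, $\ecom$ is a supremum over all of $\R^d$. \citet{naskar2026} showed that, under uniform Fisher non-degeneracy, such a supremum already bounds the suboptimality of every policy in the class, including the initial one.

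\emph{The second question is whether a doubly robust gap can be reached with $\widetilde O(\epsilon^{-2})$ samples on a single timescale, in a bound that can certify improvement over the initial policy.}

\subsection{Main Contributions}
\textbf{A gap with two nuisances.} We propose Sec-Off-PAC, whose actor follows secants of the doubly robust value estimate. Its critics contribute $O(\epsilon_\rho\epsilon_q\log^2(1/\epsilon))$ to the optimality gap (Theorem~\ref{thm:main}). The logarithm disappears if the initial distribution covers the visited states. The errors are best approximation errors, and the product is formed policy by policy. The usual analysis of finite differences would give only $\sqrt{\epsilon_\rho\epsilon_q}$. We avoid this loss by bounding the curvature of the objective by its suboptimality, which allows wide secants.

\textbf{Near-optimal sample complexity.} The algorithm uses two samples per iteration and $\widetilde O(\epsilon^{-2})$ in total. The guarantee holds for the last iterate with high probability. All approximation errors are measured on or near a level set, and we prove that the iterates stay in that set.

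\textbf{Lower bound and separation.} No algorithm can improve the dependence on $\epsilon_\rho\epsilon_q$ or on the sample size by more than logarithmic factors (Theorem~\ref{thm:lower}). The loss caused by differentiating is also real: in a three-action example, the expected doubly robust gradient stalls at a gap of order $\sqrt\varrho$, while Sec-Off-PAC reaches $O(\varrho)$ with the same features (Proposition~\ref{prop:sep}).

\subsection{Related Work}
The closest work is \citet{xu2021}, whose sampling model and function classes we adopt. Earlier doubly robust gradient estimators \citep{huang2020,kallus2020} also use derivatives of nuisance functions. Product errors without derivatives can be obtained by maximizing a doubly robust value estimate over the whole policy class, as in \citet{athey2021}, but this requires a global nonconvex solver. We know of no earlier improvement of \eqref{eq:old} for an actor-critic method in this setting.

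With on-policy samples, $\widetilde O(\epsilon^{-2})$ global rates for general policies are due to \citet{fatkhullin2023}, \citet{mondal2024} and \citet{naskar2026}. With off-policy samples and a linear critic, \citet{chen2022} obtain this rate using nested loops and a known behavior policy, and their gap is of first order in the critic's approximation error. The single-timescale results of \citet{kumar2026} and \citet{hamza2026} are tabular.

Several of our ingredients are known. The value estimate and its product bias are from \citet{tang2020}. For the connection between linear weight learning and least-squares temporal difference (TD) learning see \citet{uehara2020}, and for approximation factors of the latter see \citet{amortila2023}. Our critics minimize the gradient TD objective of \citet{sutton2008} using two independent transitions, as in \citet{yao2023}. Finite-difference updates go back to \citet{kiefer1952}. They have been used in actor-critic \citep{bhatnagar2004} and off-policy learning \citep{vijayan2021}, and smoothing is a standard way to optimize a function known only up to a uniform error \citep{jin2018}. Non-uniform smoothness of softmax policy optimization was studied by \citet{mei2021} and \citet{vaswani2025}. Lemma~\ref{lem:curv} is a bound of this kind for general policies with bounded scores. The second-order effect of nuisance errors is the principle of orthogonal learning \citep{foster2023,yu2025}. Tracking a smooth fixed point on a single timescale follows \citet{chen2021}. Our lower bound adapts the random-sign mixtures of \citet{robins2009}, \citet{balakrishnan2023} and \citet{jin2024}.

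\section{Background and Problem Formulation}
Consider a Markov decision process with measurable state and action spaces, transition kernel $\mathsf P$, initial distribution $\mu_0$ and discount factor $\gamma\in(0,1)$. Rewards lie in $[0,1]$ and have mean $R(s,a)$. Put $H=1/(1-\gamma)$. For a policy $\pi$, let $V_\pi$ and $Q_\pi$ be its value functions and $\nu_\pi$ its normalized discounted state-action distribution. The objective is
\[
J(\pi)=(1-\gamma)\E_{\mu_0}V_\pi=\E_{\nu_\pi}R\in[0,1].
\]
Let $\pi^*$ be a stationary policy that is optimal from every state. For a class $\{\pi_w:w\in\R^d\}$ we write $J(w),Q_w,V_w,\nu_w$, and we call $g(w)=J(\pi^*)-J(w)$ the gap. The performance difference lemma \citep{kakade2002} gives
\begin{equation}\label{eq:pdl}
g(w)=\E_{\nu_{\pi^*}}[Q_w-V_w]=\E_{\nu_w}\Delta,
\qquad \Delta(s,a):=V_{\pi^*}(s)-Q_{\pi^*}(s,a)\in[0,H].
\end{equation}

The learner receives independent \emph{samples} $(s,a,r,s',s_0)$. The pair $(s,a)$ has an unknown distribution $\mu$, the pair $(r,s')$ is the resulting reward and next state, and $s_0\sim\mu_0$ is independent of the rest. Given $w$, the learner draws $a'\sim\pi_w(\cdot|s')$ and $a_0\sim\pi_w(\cdot|s_0)$. With a feature map $\phi(s,a)\in\R^{d_1}$, it forms
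\begin{equation}\label{eq:Abc}
\hat A=\phi(s,a)\big(\phi(s,a)-\gamma\phi(s',a')\big)^\top,\qquad
\hat b=r\phi(s,a),\qquad \hat c=(1-\gamma)\phi(s_0,a_0).
\end{equation}
Their means are denoted by $A_w$, $b$ and $c_w$. Unmarked norms are Euclidean or operator norms.

\begin{assumption}\label{a:feat}
We have $\|\phi(s,a)\|\le1$, and for every $w$ the density ratio $\rho_w=d\nu_w/d\mu$ exists and belongs to $L^2(\mu)$.
\end{assumption}
\begin{assumption}\label{a:inv}
For some $\lambda\in(0,1]$ and every $w$, the smallest singular value of $A_w$ is at least $\lambda$.
\end{assumption}
\begin{assumption}\label{a:pol}
The policies have positive densities with respect to a common measure. For every $(s,a)$, the score $\nabla_w\log\pi_w(a|s)$ has norm at most $1$ and is $1$-Lipschitz in $w$.
\end{assumption}

The constants $1$ are normalizations, obtained by rescaling $\phi$ and $w$. These conditions are also used by \citet{xu2021}, who state Assumption~\ref{a:inv} as nonsingularity and use constants uniform in $w$ in their proofs. We do not need their lower bound on $\rho_w$, their bound on $\nabla\log\nu_w$, or their conditions on the features of the derivative critics.

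Let $C_0\in[1,\infty]$ be any number such that the state marginal of every $\nu_w$ is at most $C_0\mu_0$. The choice $C_0=\infty$ is always allowed. For a target accuracy $\epsilon\in(0,1]$, define
\begin{equation}\label{eq:m}
m=\Big\lceil H\min\big\{\log(60H/\epsilon),\ 8C_0\big\}\Big\rceil .
\end{equation}

\section{Sec-Off-PAC: Estimator and Algorithm}
We first construct the actor's direction and bound its bias. We then describe the critics.

\subsection{Doubly Robust Secant Estimator}
Let $\Phi$ be the linear span of the coordinates of $\phi$. Write $\|f\|_\mu$ for the $L^2(\mu)$ norm, and put
$\|f\|_v=\max\{\|f\|_\mu,(\E f(s',a')^2)^{1/2}\}$ with $a'\sim\pi_v(\cdot|s')$. The best approximation errors at a parameter $v$ are
\[
\epsilon_q(v)=\inf_{f\in\Phi}\|Q_v-f\|_v,\qquad
\epsilon_\rho(v)=\inf_{f\in\Phi}\|\rho_v-f\|_\mu .
\]
The errors $\epsilon_q,\epsilon_\rho$ in \eqref{eq:old} belong to particular elements of $\Phi$ and are maximized over $v$, so they are at least as large. Define $\epsilon_{d_q}(v)$ and $\epsilon_{d_\rho}(v)$ in the same way for $\partial_iQ_v$ and $\partial_i\rho_v$, taking the maximum over $i\le d$. For $\cV\subseteq\R^d$, let
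\[
\delta(\cV)=\sup_{v\in\cV}\epsilon_\rho(v)\epsilon_q(v),\qquad
\delta'(\cV)=\sup_{v\in\cV}\big(\epsilon_\rho\epsilon_{d_q}+\epsilon_{d_\rho}\epsilon_q+\epsilon_\rho\epsilon_q\big)(v).
\]
We set $\delta'(\cV)=\infty$ if some $\partial_i\rho_v$ with $v\in\cV$ is not square integrable.

The critics approximate $Q_v$ by $\phi^\top\theta$ and $\rho_v$ by $\phi^\top\omega$. Their targets are the TD fixed points
\[
\theta_v=A_v^{-1}b,\qquad \omega_v=A_v^{-\top}c_v,
\]
which have norm at most $1/\lambda$. Let $u_1,\dots,u_d$ be the standard basis and put $u_{-i}=-u_i$. For a width $h>0$, consider the $2d$ \emph{probes} $v^j=w+hu_j$, $j\in\{\pm1,\dots,\pm d\}$, each with its own critic pair $(\theta^j,\omega^j)$. From one sample, form \eqref{eq:Abc} for each probe and set
\begin{equation}\label{eq:Y}
\hat J^j=(\hat c^j)^\top\theta^j+(\omega^j)^\top(\hat b-\hat A^j\theta^j),\qquad
Y=\frac12\sum_{i=1}^d\big(\hat J^{i}-\hat J^{-i}\big)u_i .
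\end{equation}
Thus $\hat J^j$ is the doubly robust estimate of $J(v^j)$, and $Y/h$ estimates $\nabla J(w)$.

\begin{theorem}\label{thm:bias}
Suppose Assumptions~\ref{a:feat}--\ref{a:pol} hold. Let $0<h\le1/m$, and let $\cV$ contain the closed ball of radius $h$ about $w$. For any fixed critic parameters,
\[
\Big\|\frac{\E Y}{h}-\nabla J(w)\Big\|\le 8\sqrt d\,m^2h\,\big(g(w)+\epsilon\big)+\sqrt d\,\cE+\frac{Z}{2h},
\]
where
\[
\cE=\min\Big\{\frac{6\,\delta(\cV)}{\lambda h},\ \frac{9\,\delta'(\cV)}{\lambda^2}\Big\},\qquad
Z=\sum_j\big(\|\theta^j-\theta_{v^j}\|^2+\|\omega^j-\omega_{v^j}\|^2\big).
\]
\end{theorem}

The discretization error is proportional to the current gap, so it shrinks as the policy improves. We can therefore take $h$ of order $m^{-2}$, and the second term is then of order $m^2\delta(\cV)$. The last term is \emph{quadratic} in the tracking errors. Critics that are accurate to about $\sqrt\epsilon$ thus suffice for a policy that is accurate to $\epsilon$.

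\subsection{Estimation of Nuisance Functions}
The critics take stochastic gradient steps on $\frac12\|A_v\theta-b\|^2$ and $\frac12\|A_v^\top\omega-c_v\|^2$. Two independent samples, indexed by $1$ and $2$, give unbiased gradients. They need not share a state. With $\Pi$ the projection onto the ball of radius $1/\lambda$, the updates are
\begin{align}
\textbf{Critic I:}\qquad \theta^j_{t+1}&=\Pi\big[\theta^j_t-\beta(\hat A_1^j)^\top(\hat A^j_2\theta^j_t-\hat b_2)\big],\label{eq:c1}\\
\textbf{Critic II:}\qquad \omega^j_{t+1}&=\Pi\big[\omega^j_t-\beta\hat A^j_1\big((\hat A_2^j)^\top\omega^j_t-\hat c^j_2\big)\big].\label{eq:c2}
\end{align}

\begin{algorithm}[ht]
\caption{Sec-Off-PAC}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize:} $w_{-T_0}=w_0$, and all critic parameters equal to zero.
\FOR{$t=-T_0,\dots,T-1$}
\STATE Obtain two samples. For each sample and each probe $w_t+hu_j$, draw fresh actions and form \eqref{eq:Abc}.
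\STATE Compute $Y_t$ by \eqref{eq:Y} from the first sample and the parameters $(\theta_t^j,\omega_t^j)$.
\STATE \textbf{Critics:} apply \eqref{eq:c1} and \eqref{eq:c2} for every $j$.
\STATE \textbf{Actor:} $w_{t+1}=w_t+\alpha Y_t\one\{t\ge0\}$.
\ENDFOR
\STATE \textbf{Output:} $w_T$.
\end{algorithmic}
\end{algorithm}

After one initial warm-up of the critics, Algorithm~\ref{alg} updates every parameter once per iteration. Since $\hat A$ has rank one, an iteration costs $O(dd_1)$ arithmetic operations and $O(d)$ action draws. No samples are stored.

\section{Convergence Analysis of Sec-Off-PAC}
\subsection{Global Convergence}
Fix $\kappa\ge1$ and a level $\bar g\in(0,\infty]$. We measure the policy class by the amount by which gradient domination fails on the corresponding level set:
\[
\cW=\{w:g(w)\le\bar g\},\qquad
\edom=\sup_{w\in\cW}\big(g(w)-\kappa\|\nabla J(w)\|\big)_+ .
\]
From now on $\cV$ is the set of points within distance $1$ of $\cW$, and $\delta=\delta(\cV)$, $\delta'=\delta'(\cV)$. Given $\eta,p\in(0,1]$, choose
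\begin{equation}\label{eq:par}
\begin{gathered}
h=\frac{\eta}{100\kappa\sqrt d\,m^2},\qquad M=\frac{16\sqrt d}{\lambda^3},\qquad
T_1=\frac{30\kappa^2M^6}{m^2h^4\epsilon^2},\qquad \iota=2\log\frac{2T_1}{p},\\
\beta=\frac{m^2h^3\epsilon}{M^3\iota},\qquad \alpha=\frac{\beta}{3M^3},\qquad
T_0=\Big\lceil\frac M\beta\log\frac{M^2}{h\epsilon}\Big\rceil,\qquad T=\lceil\iota T_1\rceil .
\end{gathered}
\end{equation}
The ratio $\alpha/\beta$ does not depend on $\epsilon$, and the warm-up has length $\widetilde O(1/\epsilon)$. The algorithm does not need to know $\bar g$, $\edom$, $\delta$ or $\delta'$.

\begin{theorem}[Global convergence]\label{thm:main}
Suppose Assumptions~\ref{a:feat}--\ref{a:pol} hold, and run Algorithm~\ref{alg} with the parameters \eqref{eq:par}. Define
\[
\Gamma=(1+\eta)\,\edom+\min\Big\{\frac{2400\,\kappa^2d\,m^2}{\eta\lambda}\,\delta,\ \frac{36\,\kappa\sqrt d}{\lambda^2}\,\delta'\Big\}+3\epsilon .
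\]
If $\bar g\ge\max\{g(w_0)+2\epsilon,\Gamma\}$, then with probability at least $1-p$ all iterates lie in $\cW$ and
\[
J(\pi^*)-J(w_T)\le\Gamma .
\]
The number of samples is at most
$4T=O\big(\kappa^6d^5m^6\iota\,\eta^{-4}\lambda^{-18}\epsilon^{-2}\big)=\widetilde O(\epsilon^{-2})$.
\end{theorem}

\textbf{Comparison with DR-Off-PAC.} \citet{xu2021} assume that the Fisher matrix $F(w)=\E_{\nu_w}[\nabla\log\pi_w\nabla\log\pi_w^\top]$ satisfies $F(w)\succeq\lambda_FI$. Their $\ecom$ is the supremum over $\R^d$ of
\[
\ecom(w)=\big\|Q_w-V_w-(1-\gamma)\nabla J(w)^\top F(w)^{-1}\nabla\log\pi_w\big\|_{L^2(\nu_{\pi^*})}.
\]
As in \citet{ding2022}, \eqref{eq:pdl} and the Cauchy--Schwarz inequality give $g(w)\le\ecom(w)+\|\nabla J(w)\|/\lambda_F$. Hence $\edom\le\sup_{w\in\cW}\ecom(w)$ for $\kappa=1/\lambda_F$. Also $d\lambda_F\le\operatorname{tr}F(w)\le1$, so $d\le\kappa$ and the dimension is controlled by their constants. Taking $\bar g=\infty$, $\eta=\gamma$ and $p=\epsilon$ yields
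\begin{equation}\label{eq:new}
J(\pi^*)-\E J(w_T)\le\frac{\ecom}{1-\gamma}+O\big(m^2\epsilon_\rho\epsilon_q\big)+4\epsilon
\end{equation}
after $\widetilde O(\epsilon^{-2})$ samples. Here $m=O(H\log(60H/\epsilon))$ always, and $m$ is bounded independently of $\epsilon$ when $C_0<\infty$. Compared with \eqref{eq:old}, the derivative errors are gone and the exponent of the sample complexity is halved. The second entry of the minimum in $\Gamma$ shows that the same algorithm also satisfies the three-product bound, with no logarithm, when the derivatives are approximated in $\Phi$.

\textbf{The role of the level set.} The choice $\bar g=\infty$ serves only for the comparison, since the objection of \citet{naskar2026} applies to \eqref{eq:new} as well. With a finite level, stationary points worse than $\bar g$ do not enter the bound. Section~\ref{sec:ex} gives an instance with $g(w_0)=1/8$ and $\edom=0$ in which $\Gamma$ can be arbitrarily small.

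\subsection{Lower Bound}
The next theorem applies to every algorithm, including those that look at raw states or return a policy outside the class.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $\gamma\in(0,1)$, $\kappa\ge200$, $e_\rho,e_q\in[0,1/8]$ and $n\ge1$. Put $\Lambda=\max\{2e_\rho e_q,\,1/(32\sqrt n)\}$. There is a family of finite instances with common spaces, features, policy class and initial point, and with the following properties.
\begin{enumerate}
\item Assumptions~\ref{a:feat}--\ref{a:pol} hold with $d=1$, $\lambda=(1-\gamma)/10$ and $C_0=1$.
\item For every $w$, $\epsilon_\rho(w)\le3e_\rho$ and $\epsilon_q(w)\le e_q$.
\item We have $g(w_0)\in[1/32,1/16]$, and $\edom\le23\Lambda/\kappa$ at the level $\bar g=1/8$.
\item For any algorithm that returns a policy $\hat\pi$ from $n$ samples, there is an instance on which, with probability at least $1/3$,
\[
J(\pi^*)-J(\hat\pi)\ge\Lambda/2\ge2\edom+\Lambda/4 .
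\]
\end{enumerate}
\end{theorem}

Thus, for fixed problem constants, the worst-case excess over $2\edom$ is of order $\epsilon_\rho\epsilon_q+n^{-1/2}$ up to logarithms, and Algorithm~\ref{alg} attains it. When $C_0<\infty$, the product term is matched up to a constant. We make no optimality claim for the dependence on $\kappa$, $d$, $\lambda$, $\eta$ or $H$.

\section{A Separating Example}\label{sec:ex}
We now show that secants can do strictly better than derivatives. Coordinate $i$ of the gradient estimator of \citet{xu2021}, with critics $\phi^\top\theta,\phi^\top\omega$ and derivative critics $\phi^\top\theta',\phi^\top\omega'$, has mean
\[
(\partial_ic_w)^\top\theta-\omega^\top(\partial_iA_w)\theta+(c_w-A_w^\top\omega)^\top\theta'+(b-A_w\theta)^\top\omega' .
\]
At the TD fixed points the last two terms vanish. Whatever the derivative critics in $\Phi$ are, the mean is then $\partial_i\widetilde J(w)$, where
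\[
\widetilde J(w)=c_w^\top A_w^{-1}b .
\]
The noiseless dynamics of this estimator is therefore $\dot w=\nabla\widetilde J(w)$.

\begin{proposition}\label{prop:sep}
For every $\gamma\in(0,1)$ and $\varrho\in(0,10^{-4}]$, there is an instance with one state and three actions that satisfies Assumptions~\ref{a:feat}--\ref{a:pol} with $d=1$, $\lambda=(1-\gamma)/8$ and $C_0=1$. It has $g(w_0)=1/8$ and $\delta(\R)\le2\varrho$, and $\edom=0$ for $\kappa=4$ and $\bar g=3/16$. The solution of $\dot w=\nabla\widetilde J(w)$ started at $w_0$ has gap at least $\sqrt\varrho/11$ at all times.
\end{proposition}

On this instance, for small $\varrho$ and $\epsilon$, Theorem~\ref{thm:main} with $\eta=1$ gives a gap of $O(H^3\varrho)+3\epsilon$.

\section{Conclusion}
With linear critics, off-policy optimization can be as robust to misspecification as off-policy evaluation, up to logarithmic and problem-dependent factors. A single-timescale algorithm attains the gap $\widetilde O(\epsilon_\rho\epsilon_q)$ with $\widetilde O(\epsilon^{-2})$ samples, and neither order can be improved. Our results concern global optimality; we do not improve the rate for finding stationary points without gradient domination. It remains open whether the factor $\log^2(1/\epsilon)$ in the gap is necessary for efficient algorithms when $C_0=\infty$, and how far the large polynomial constants can be reduced.

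\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}
We first record the regularity that we use. Let $f$ be a scalar, vector or matrix function with $\|f\|\le1$. Since $\pi_{w+u}\le e^{\|u\|}\pi_w$, we may differentiate under the integral. The map $w\mapsto\E_{a\sim\pi_w(\cdot|s)}f$ has differential $u\mapsto\E_{\pi_w}[f\,u^\top\nabla\log\pi_w]$, of norm at most $1$. In particular $\|\pi_w(\cdot|s)-\pi_{w'}(\cdot|s)\|_{L^1}\le\|w-w'\|$. Together with the Lipschitz property of the score, this shows that the differential is $2$-Lipschitz, uniformly in $s$ and $f$. Therefore
\begin{equation}\label{eq:reg}
\text{$A_w$ and $c_w$ have $2$-Lipschitz differentials of norm at most $1$.}
\end{equation}
Let $\cP_wf(s,a)=\E[f(s',a')\mid s,a]$ with $a'\sim\pi_w(\cdot|s')$, and let $B_w=I-\gamma\cP_w$. By the same uniform bounds, $B_w$ is differentiable in operator norm on bounded functions, and its adjoint is differentiable in operator norm on finite signed measures. Hence $Q_w=B_w^{-1}R$ is differentiable in the supremum norm. Likewise $\nu_w=(1-\gamma)(\mu_0\pi_w)B_w^{-1}$ is differentiable in total variation, so $\rho_w$ is differentiable in $L^1(\mu)$.

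\begin{lemma}[The gap bounds the curvature]\label{lem:curv}
For every $w$ and every $\|u\|\le1/m$,
\[
\big|J(w+u)-J(w)-\langle\nabla J(w),u\rangle\big|\le8m^2\big(g(w)+\epsilon\big)\|u\|^2 .
\]
\end{lemma}
\begin{proof}
Run $\pi_w$ from $\mu_0$ for $L$ steps, where $L$ is independent and $\Pr(L=k)=(1-\gamma)\gamma^{k-1}$ for $k\ge1$. Put $\Delta_L=\Delta(s_{L-1},a_{L-1})$. By \eqref{eq:pdl}, $g(w)=\E_w\Delta_L$. We claim that
\begin{equation}\label{eq:tilt}
\E_w\big[\Delta_Le^{2L/m}\big]\le8\big(g(w)+\epsilon\big).
\end{equation}

Suppose first that $m\ge H\log(60H/\epsilon)$. Then $m\ge4H$, so $\E e^{2L/m}=(1-\gamma)/(e^{-2/m}-\gamma)\le2$. By memorylessness,
\[
\E\big[e^{2L/m}\one\{L>m\}\big]=e^2\gamma^m\,\E e^{2L/m}\le15e^{-m/H}\le\frac{\epsilon}{4H}.
\]
Since $0\le\Delta_L\le H$, the left side of \eqref{eq:tilt} is at most $e^2g(w)+\epsilon/4$.

Otherwise $m\ge8HC_0$. Let $\mathsf P_w$ be the state transition kernel under $\pi_w$, let $\mathsf G=\sum_{t\ge0}\gamma^t\mathsf P_w^t$, and let $\bar\Delta(s)=\E_{a\sim\pi_w(\cdot|s)}\Delta(s,a)$. Then $\mu_0\mathsf G\le HC_0\mu_0$ and $g(w)=(1-\gamma)\mu_0\mathsf G\bar\Delta$. Put $z=e^{2/m}$, so that $z\le3/2$ and $z-1\le4/m\le1/(2HC_0)$. We have
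\[
z^t\le\sum_{k\ge0}\binom{t+k}{k}(z-1)^k,\qquad
\mathsf G^{k+1}=\sum_{t\ge0}\binom{t+k}{k}\gamma^t\mathsf P_w^t .
\]
All terms are nonnegative, and so
\[
\E_w[\Delta_Lz^L]\le z\sum_{k\ge0}(z-1)^k(1-\gamma)\mu_0\mathsf G^{k+1}\bar\Delta
\le z\sum_{k\ge0}\big((z-1)HC_0\big)^kg(w)\le3g(w).
\]
This proves \eqref{eq:tilt}.

Now let $\ell=\sum_{t<L}\log\frac{\pi_{w+u}(a_t|s_t)}{\pi_w(a_t|s_t)}$ and $S=\sum_{t<L}\nabla\log\pi_w(a_t|s_t)$. A change of measure gives $g(w+u)=\E_w[e^\ell\Delta_L]$. By Assumption~\ref{a:pol}, $|\ell|\le L\|u\|$ and $|\ell-u^\top S|\le L\|u\|^2/2$. Using $|e^\ell-1-\ell|\le\ell^2e^{|\ell|}/2$, and $x^2\le e^x$ for $x\ge0$, we get
\[
|e^\ell-1-u^\top S|\le L^2\|u\|^2e^{L/m}\le m^2\|u\|^2e^{2L/m}.
\]
Multiply by $\Delta_L$, take expectations and apply \eqref{eq:tilt}. This identifies $\nabla g(w)=\E_w[S\Delta_L]$ and proves the lemma.
\end{proof}

\begin{lemma}[Bias of the TD value]\label{lem:td}
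Let $\err(v)=J(v)-\widetilde J(v)$, where $\widetilde J(v)=c_v^\top\theta_v$. Then
\[
|\err(v)|\le\frac6\lambda\,\epsilon_\rho(v)\epsilon_q(v),\qquad
|\partial_i\err(v)|\le\frac9{\lambda^2}\,\delta'(\{v\}).
\]
\end{lemma}
\begin{proof}
Write $\langle f_1,f_2\rangle=\E_\mu[f_1f_2]$. The Bellman equations state that $B_vQ_v=R$ and that $\langle\rho_v,B_vf\rangle=(1-\gamma)\E_{\mu_0\pi_v}f$ for bounded $f$. Hence, for all $\theta$ and $\omega$,
\begin{equation}\label{eq:normal}
A_v(\theta_v-\theta)=\E_\mu\big[\phi\,B_v(Q_v-\phi^\top\theta)\big],\qquad
A_v^\top(\omega_v-\omega)=\E_\mu\big[(\rho_v-\phi^\top\omega)B_v\phi\big].
\end{equation}
Put $\varepsilon^q=Q_v-\phi^\top\theta_v$ and $\varepsilon^\rho=\rho_v-\phi^\top\omega_v$. Taking $\theta=\theta_v$ and $\omega=\omega_v$ gives
\begin{equation}\label{eq:orth}
\langle f,B_v\varepsilon^q\rangle=\langle\varepsilon^\rho,B_vf\rangle=0\qquad\text{for all }f\in\Phi .
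\end{equation}
Jensen's inequality gives $\|B_vf\|_\mu\le2\|f\|_v$, and $\|B_v\phi\|\le2$ pointwise. So \eqref{eq:normal} implies
$\|\theta_v-\theta\|\le\frac2\lambda\|Q_v-\phi^\top\theta\|_v$ and $\|\omega_v-\omega\|\le\frac2\lambda\|\rho_v-\phi^\top\omega\|_\mu$. By the triangle inequality and minimization over $\theta$ and $\omega$,
\begin{equation}\label{eq:quasi}
\|\varepsilon^q\|_v\le\frac3\lambda\epsilon_q(v),\qquad \|\varepsilon^\rho\|_\mu\le\frac3\lambda\epsilon_\rho(v).
\end{equation}
For every $f\in\Phi$, \eqref{eq:orth} gives
\[
\err(v)=(1-\gamma)\E_{\mu_0\pi_v}\varepsilon^q=\langle\rho_v,B_v\varepsilon^q\rangle=\langle\rho_v-f,B_v\varepsilon^q\rangle .
\]
The first claim follows from the Cauchy--Schwarz inequality and \eqref{eq:quasi}.

For the second, differentiate $\err(v)=\langle\varepsilon^\rho,B_v\varepsilon^q\rangle$ as a pairing of $L^1(\mu)$ with bounded functions. The terms containing $\partial_i\theta_v$ and $\partial_i\omega_v$ vanish by \eqref{eq:orth}. Using \eqref{eq:orth} again, for any $f_1,f_2\in\Phi$,
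\[
\partial_i\err(v)=\langle\partial_i\rho_v-f_1,B_v\varepsilon^q\rangle
+\langle\varepsilon^\rho,B_v(\partial_iQ_v-f_2)\rangle
-\gamma\langle\varepsilon^\rho,(\partial_i\cP_v)\varepsilon^q\rangle .
\]
The score bound gives $\|(\partial_i\cP_v)f\|_\mu\le\|f\|_v$. Now apply the Cauchy--Schwarz inequality and \eqref{eq:quasi} to each term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Since $b=A_v\theta_v$ and $c_v=A_v^\top\omega_v$, at the probe $v=v^j$ we have
\[
\E\hat J^j=J(v)-\err(v)-(\omega^j-\omega_v)^\top A_v(\theta^j-\theta_v).
\]
Consider the contribution of each term to $\E Y/h$. By Lemma~\ref{lem:curv}, the quotient $(J(v^i)-J(v^{-i}))/(2h)$ is within $8m^2h(g(w)+\epsilon)$ of $\partial_iJ(w)$. By Lemma~\ref{lem:td} and the mean value theorem, $|\err(v^i)-\err(v^{-i})|/(2h)\le\cE$. Finally $\|A_v\|\le2$, so the last term is at most $\|\omega^j-\omega_v\|^2+\|\theta^j-\theta_v\|^2$ in absolute value. Its contribution therefore has $\ell_1$ norm at most $Z/(2h)$.
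\end{proof}

\section{Supporting Lemmas for Theorem~\ref{thm:main}}
Let $X_t$ stack the $4d$ critic vectors at time $t$, and let $X^*(w)$ stack their targets at the probes of $w$. Put
\[
\mathbf e_t=X_t-X^*(w_t),\qquad Z_t=\|\mathbf e_t\|^2,\qquad \bar Y_t=\E_tY_t,
\]
where $\E_t$ conditions on everything before the samples of iteration $t$. Let $G_t$ stack the stochastic gradients in \eqref{eq:c1} and \eqref{eq:c2}. Throughout, the parameters are those in \eqref{eq:par}. They satisfy $M\ge16$, $\iota\ge1$, $\beta\le1$, $h\le1/m$ and $\alpha M\le1/m$.

\begin{lemma}\label{lem:bounds}
We have $\|\mathbf e_t\|,\|G_t\|,\|Y_t\|\le M$ and $\E_t\langle\mathbf e_t,G_t\rangle\ge Z_t/M$. The map $X^*$ is $M$-Lipschitz and has an $M$-Lipschitz differential.
\end{lemma}
\begin{proof}
Recall that $\|\hat A\|\le2$ and $\|\hat b\|,\|\hat c\|\le1$. Each block of $\mathbf e_t$ has norm at most $2/\lambda$, each block of $G_t$ has norm at most $6/\lambda$, and $|\hat J^j|\le4/\lambda^2$. This gives the three norm bounds. By independence of the two samples, the blocks of $\E_tG_t$ are $A_v^\top A_v(\theta-\theta_v)$ and $A_vA_v^\top(\omega-\omega_v)$. Hence $\E_t\langle\mathbf e_t,G_t\rangle\ge\lambda^2Z_t\ge Z_t/M$.

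Each block of $X^*$ has the form $x=A^{-1}y$, where $(A,y)$ is $(A_v,b)$ or $(A_v^\top,c_v)$. Its differential is $\mathrm Dx=A^{-1}(\mathrm Dy-(\mathrm DA)x)$, and \eqref{eq:reg} gives $\|\mathrm Dx\|\le2/\lambda^2$. The matrix $A^{-1}$ is $\lambda^{-2}$-Lipschitz. So $\mathrm Dx$ is Lipschitz with constant at most
\[
\frac1{\lambda^2}\cdot\frac2\lambda+\frac1\lambda\Big(2+\frac2\lambda+\frac2{\lambda^2}\Big)\le\frac8{\lambda^3}.
\]
Stacking the blocks multiplies these constants by $2\sqrt d$.
\end{proof}

We say that $N$ is \emph{noise of size $\sigma$} at time $t$ if $N=N^\circ-\E_tN^\circ$, where $|N^\circ|\le\sigma$ and $\sigma$ is determined before iteration $t$. Hoeffding's lemma then gives $\E_te^{\zeta N}\le e^{\zeta^2\sigma^2/2}$ for every $\zeta$.

The squared bias of the actor contains $Z_t^2$, so we track the fourth power of the critic error. Put
\[
K=\frac1{3M^2h},\qquad\text{so that}\qquad \frac{K\beta}{M}=\frac\alpha h .
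\]

\begin{lemma}[Critics]\label{lem:critic}
For every $t\ge-T_0$ there is noise $N_t$ of size $8\alpha M^3Z_t/h$ such that
\[
KZ_{t+1}^2\le KZ_t^2-\frac{2\alpha}hZ_t^2+\frac\alpha{2h}\|\bar Y_t\|^2\one\{t\ge0\}+\frac{\alpha h\epsilon^2}{100\kappa^2}+N_t .
\]
\end{lemma}
\begin{proof}
We treat $t\ge0$. For $t<0$ the target does not move, and the same proof applies without the terms in $\bar Y_t$. Let
\[
\xi=-\beta G_t-\big(X^*(w_{t+1})-X^*(w_t)\big).
\]
The projection set contains $X^*(w_{t+1})$, so $\|\mathbf e_{t+1}\|\le\|\mathbf e_t+\xi\|$. By Lemma~\ref{lem:bounds}, $\|\xi\|\le\beta M+\alpha M^2\le2\beta M$. The increment of $X^*$ equals $\alpha\,\mathrm DX^*(w_t)Y_t$ up to a remainder of norm at most $\alpha^2M^3/2$. Therefore
\[
\E_t\langle\mathbf e_t,\xi\rangle\le-\frac\beta MZ_t+\alpha M^2\|\bar Y_t\|+\frac{\beta^2M^2}2 .
\]
Expanding the fourth power gives
\[
\|\mathbf e_t+\xi\|^4\le Z_t^2+4Z_t\langle\mathbf e_t,\xi\rangle+8Z_t\|\xi\|^2+3\|\xi\|^4 .
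\]
Let $N_t=4KZ_t\langle\mathbf e_t,\xi-\E_t\xi\rangle$. This is noise of size $8K\beta M^2Z_t=8\alpha M^3Z_t/h$, and
\[
Z_{t+1}^2\le Z_t^2-\frac{4\beta}MZ_t^2+4\alpha M^2Z_t\|\bar Y_t\|+34\beta^2M^2Z_t+48\beta^4M^4+\frac{N_t}K .
\]
By Young's inequality,
\[
4\alpha M^2Z_t\|\bar Y_t\|\le\frac\beta MZ_t^2+\frac{4\alpha^2M^5}\beta\|\bar Y_t\|^2,\qquad
34\beta^2M^2Z_t\le\frac\beta MZ_t^2+289\beta^3M^5 .
\]
Also $48\beta^4M^4\le3\beta^3M^5$. Multiply by $K$. The coefficient of $\|\bar Y_t\|^2$ becomes $4\alpha/(9h)$. The constant term is at most $300K\beta^3M^5=300\alpha h(\beta M^3/h)^2$. Since $\beta M^3/h\le m^2h^2\epsilon\le10^{-4}\epsilon/\kappa$, the lemma follows.
\end{proof}

\begin{lemma}[Actor]\label{lem:actor}
If $t\ge0$ and $w_t\in\cW$, there is noise $N'_t$ of size $\alpha M\|\nabla J(w_t)\|$ such that
\begin{align*}
g(w_{t+1})\le g(w_t)&-\frac{\alpha h}2\|\nabla J(w_t)\|^2-\frac\alpha{2h}\|\bar Y_t\|^2+\frac\alpha{2h}Z_t^2\\
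&+\alpha h\Big(\frac{\eta^2(g(w_t)+\epsilon)^2}{100\kappa^2}+\frac32d\,\cE^2\Big)+N_t' .
\end{align*}
\end{lemma}
\begin{proof}
Write $\nabla J=\nabla J(w_t)$, $f=g(w_t)+\epsilon$ and $N'_t=-\alpha\langle\nabla J,Y_t-\bar Y_t\rangle$. Lemma~\ref{lem:curv} gives
\[
g(w_{t+1})\le g(w_t)-\alpha\langle\nabla J,\bar Y_t\rangle+8m^2M^2\alpha^2f+N'_t .
\]
We have the identity
\[
-\alpha\langle\nabla J,\bar Y_t\rangle=-\frac{\alpha h}2\|\nabla J\|^2-\frac\alpha{2h}\|\bar Y_t\|^2+\frac{\alpha h}2\Big\|\frac{\bar Y_t}h-\nabla J\Big\|^2 .
\]
Since $8\sqrt d\,m^2h=0.08\eta/\kappa$, Theorem~\ref{thm:bias} bounds the last term by
\[
\alpha h\Big(0.0096\frac{\eta^2f^2}{\kappa^2}+\frac32d\,\cE^2\Big)+\frac{3\alpha}{8h}Z_t^2 .
\]
Finally, $\alpha=m^2h^3\epsilon/(3M^6\iota)$ and $\epsilon\le f$ imply
$8m^2M^2\alpha^2f\le\alpha h\,m^4h^2f^2\le10^{-4}\alpha h\,\eta^2f^2/\kappa^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
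Define
\[
U_t=g(w_t)-\edom+KZ_t^2,\qquad
\Psi=\eta\,\edom+4\kappa\sqrt d\,\cE+\epsilon,\qquad
\vartheta=\frac{\alpha h}{10\kappa^2},\qquad
\zeta=\frac h{128\alpha M^6}.
\]
Substituting \eqref{eq:par} gives
\begin{equation}\label{eq:rel}
\Gamma=\edom+\Psi+2\epsilon,\qquad
\vartheta T\ge\frac1\epsilon,\qquad \vartheta<\frac14,\qquad
\zeta\epsilon=\frac{3\iota}{128m^2h^2}\ge\iota .
\end{equation}
If $\Gamma\ge1$, then $\cW=\R^d$ and the bound on the gap is trivial. So assume $\Gamma<1$.

\textbf{Step 1: warm-up.} For $t<0$, apply Hoeffding's lemma to Lemma~\ref{lem:critic}. Since $\zeta(8\alpha M^3Z_t/h)^2=\alpha Z_t^2/(2h)$ and $\alpha/h=K\beta/M$,
\[
\frac1\zeta\log\E_te^{\zeta KZ_{t+1}^2}\le\Big(1-\frac\beta M\Big)KZ_t^2+\frac\beta M\cdot\frac{Kh^2\epsilon^2}{100\kappa^2}.
\]
Let $k_t=\zeta^{-1}\log\E e^{\zeta KZ_t^2}$. Jensen's inequality for the concave function $x^{1-\beta/M}$ gives
$k_{t+1}\le(1-\beta/M)k_t+(\beta/M)\epsilon/2$. Initially $k_{-T_0}\le KM^4=M^2/(3h)$. By the choice of $T_0$, $k_0\le\epsilon/3+\epsilon/2$. Hence
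\begin{equation}\label{eq:init}
\E e^{\zeta U_0}\le e^{\zeta(g(w_0)-\edom+\epsilon)} .
\end{equation}

\textbf{Step 2: joint drift.} Let $t\ge0$ and $w_t\in\cW$. Add Lemmas~\ref{lem:critic} and~\ref{lem:actor}; the terms in $\|\bar Y_t\|^2$ cancel. Sizes of noise add, whatever the dependence between the two terms. So
\[
\frac1\zeta\log\E_te^{\zeta(N_t+N'_t)}
\le\zeta\Big(\frac{8\alpha M^3Z_t}h\Big)^2+\zeta\alpha^2M^2\|\nabla J(w_t)\|^2
\le\frac\alpha{2h}Z_t^2+\frac{\alpha h}4\|\nabla J(w_t)\|^2 .
\]
It follows that
\begin{align*}
\frac1\zeta\log\E_te^{\zeta U_{t+1}}\le U_t+\vartheta\Big[&-\frac52\kappa^2\|\nabla J(w_t)\|^2-\frac{10\kappa^2Z_t^2}{h^2}\\
&+\frac{\eta^2(g(w_t)+\epsilon)^2}{10}+15\kappa^2d\,\cE^2+\frac{\epsilon^2}{10}\Big].
\end{align*}
Put $y=(g(w_t)-\edom)_+$. Then $\kappa\|\nabla J(w_t)\|\ge y$ and $(g(w_t)+\epsilon)^2\le3(y^2+\edom^2+\epsilon^2)$. The bracket is thus at most $-2y^2-10Z_t^2/h^2+\Psi^2$. Since $Z_t\le M^2$, we have $(U_t)_+\le y+Z_t/(3h)$, and so $(U_t)_+^2\le2y^2+Z_t^2/h^2$. We conclude that
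\begin{equation}\label{eq:drift}
\frac1\zeta\log\E_te^{\zeta U_{t+1}}\le U_t-\vartheta(U_t)_+^2+\vartheta\Psi^2\qquad\text{on }\{w_t\in\cW\}.
\end{equation}

\textbf{Step 3: a deterministic envelope.} Define
\[
x_0=\big(g(w_0)-\edom+\epsilon-\Psi\big)_+,\qquad x_{t+1}=x_t-\vartheta x_t^2,\qquad \ell_t=\Psi+x_t .
\]
Then $0\le x_{t+1}\le x_t\le1$ and $0<\ell_t\le2$. If $x_0>0$, then $1/x_{t+1}\ge1/x_t+\vartheta$. In all cases $x_T\le1/(\vartheta T)\le\epsilon$.

Let $\Omega_t$ be the event that $w_0,\dots,w_{t-1}\in\cW$, with $\Omega_0$ the whole space. We show by induction that
\begin{equation}\label{eq:env}
\E\big[e^{\zeta U_t}\one_{\Omega_t}\big]\le e^{\zeta\ell_t}.
\end{equation}
The case $t=0$ follows from \eqref{eq:init}. The event $\Omega_{t+1}\subseteq\Omega_t$ is determined before iteration $t$, and $(U_t)_+^2\ge2\ell_tU_t-\ell_t^2$. By \eqref{eq:drift} and Jensen's inequality with exponent $1-2\vartheta\ell_t\in(0,1)$,
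\[
\E\big[e^{\zeta U_{t+1}}\one_{\Omega_{t+1}}\big]
\le e^{\zeta\vartheta(\ell_t^2+\Psi^2)}\Big(\E\big[e^{\zeta U_t}\one_{\Omega_t}\big]\Big)^{1-2\vartheta\ell_t}
\le e^{\zeta(\ell_t-\vartheta(\ell_t^2-\Psi^2))}
\le e^{\zeta\ell_{t+1}} .
\]
The last step uses $\ell_t^2-\Psi^2\ge x_t^2$.

\textbf{Step 4: conclusion.} By \eqref{eq:env}, Markov's inequality and \eqref{eq:rel},
\[
\Pr\big(\Omega_t\cap\{g(w_t)>\edom+\ell_t+\epsilon\}\big)\le e^{-\iota}\qquad(1\le t\le T).
\]
The union of these events has probability at most $2\iota T_1e^{-\iota}\le2T_1e^{-\iota/2}=p$. Suppose none of them occurs. We have $w_0\in\cW$ and
\[
\edom+\ell_t+\epsilon\le\edom+\ell_0+\epsilon\le\max\{\Gamma,\ g(w_0)+2\epsilon\}\le\bar g .
\]
By induction every iterate lies in $\cW$, and $g(w_T)\le\edom+\Psi+2\epsilon=\Gamma$. Finally, $\log x\le x$ gives $T_0\le T$, so the algorithm uses $2(T_0+T)\le4T$ samples. \qed

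\section{Proof of Theorem~\ref{thm:lower}}
\textbf{The instances.} There are $2n^2$ states. The distributions $\mu_0$ and $\mathsf P(\cdot|s,a)$ are uniform, so $C_0=1$. An action is a pair $a=(\mathsf b,\mathsf c)\in\{-1,1\}\times\{0,1\}$, and $\phi(s,a)\in\R^4$ is the indicator vector of $a$. An instance is indexed by a sign $\tau$ and a vector $z$. If $\Lambda=2e_\rho e_q$, then $z$ ranges over $\{-1,1\}^{2n^2}$; otherwise $z=0$. Rewards are Bernoulli and independent of the next state, and
\[
\mu(s,a)=\frac{1+e_\rho z_s\mathsf b}{8n^2},\qquad
R(s,a)=\frac12-\frac{\mathsf c}4+\frac{\tau\Lambda\mathsf b}2-\tau e_qz_s .
\]
These means lie in $[0,1]$ because $\Lambda\le1/32$. The gap of an arbitrary policy $\pi$ is
\begin{equation}\label{eq:lbgap}
\tfrac14\,\nu_\pi(\mathsf c=1)+\Lambda\,\nu_\pi(\mathsf b\ne\tau),
\end{equation}
and $\nu_\pi$ does not depend on the instance.

Let $\sigma(x)=1/(1+e^{-x})$, $k=\kappa/16$, $\upsilon=\Lambda/k^2$ and $x=w/2$. In every state, $\pi_w$ draws the two components independently, with
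\[
\Pr(\mathsf b=1)=\sigma(x),\qquad \Pr(\mathsf c=1)=q:=\frac{\upsilon\cosh x}{1+\upsilon\cosh x}.
\]
The derivative of $\log\pi_w$ in $x$ is $\mathsf b\,\sigma(-\mathsf bx)+(\mathsf c-q)\tanh x$. It is bounded by $2$, and its own derivative is bounded by $3/2$. So Assumption~\ref{a:pol} holds in the variable $w$. Choose $w_0$ with $q=1/8$. Then $g(w_0)\in[1/32,1/16]$.

\textbf{The critics.} Let $\bar\mu$ be the action marginal of $\mu$, whose entries are at least $7/32$. Then $A_w=\operatorname{diag}(\bar\mu)(I-\gamma\one\pi_w^\top)$. The inverse of the second factor is $I+\gamma H\one\pi_w^\top$, of norm at most $1+2\gamma H\le2H$. Hence $\|A_w^{-1}\|\le10H$. The function $Q_w$ is $R$ plus a constant, so it differs from an element of $\Phi$ by $-\tau e_qz_s$. Thus $\epsilon_q(w)\le e_q$. Also $\rho_w=4\pi_w(a)/(1+e_\rho z_s\mathsf b)$, which gives $|\rho_w-4\pi_w(a)|\le e_\rho\rho_w$. Since $\|\rho_w\|_\mu^2=\E_{\nu_w}\rho_w\le32/7$, we get $\epsilon_\rho(w)\le3e_\rho$.

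\textbf{Gradient domination.} By symmetry, take $\tau=1$. Put $g_1=q/4$ and $g_2=\Lambda\sigma(-|x|)$. Then
\[
g=g_1+\Lambda\sigma(-x),\qquad \partial_xg=g_1(1-q)\tanh x-\Lambda\sigma(x)\sigma(-x).
\]
On $\{g\le1/8\}$ we have $q\le1/2$, and so $\frac12\upsilon\cosh x\le q\le\upsilon\cosh x$. With $t=e^{|x|}\ge1$, we have $\sigma(-|x|)\cosh x=\frac{t^2+1}{2t(t+1)}\in[\frac25,\frac12]$. Therefore
\[
\frac{\Lambda^2}{20k^2}\le g_1g_2\le\frac{\Lambda^2}{8k^2}.
\]
For $|x|\ge1$, the two terms of $\partial_xg$ have absolute values in $[g_1/3,g_1]$ and $[g_2/3,g_2]$. There are three cases.
\begin{itemize}
\item If $|x|\le1$, then $g_1\le\upsilon/2\le\Lambda/32$. So $g\le\Lambda$ and $|\partial_xg|\ge0.19\Lambda-\Lambda/32\ge\Lambda/7$.
\item If $x\le-1$, the two terms have the same sign. So $3|\partial_xg|\ge g_1+g_2\ge\Lambda/(\sqrt5k)$, and $g\le g_1+\Lambda\le3(1+\sqrt5k)|\partial_xg|\le8k|\partial_xg|$.
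\item If $x\ge1$, then $g=g_1+g_2$ and $|\partial_xg|\ge\frac13\max\{g_1,g_2\}-\min\{g_1,g_2\}$. So $g\le3|\partial_xg|+4\sqrt{g_1g_2}\le3|\partial_xg|+\sqrt2\Lambda/k$.
\end{itemize}
Since $|\partial_xg|=2|J'(w)|$, in every case $g(w)\le\kappa|J'(w)|+23\Lambda/\kappa$. For $\kappa\ge200$ this also gives $2\edom\le\Lambda/4$.

\textbf{Indistinguishability.} Let $\mathbb P_\tau$ be the law of the $n$ samples when $z$ is uniform on its range. We claim that $\mathbb P_1$ and $\mathbb P_{-1}$ are within $1/4$ in total variation. The components $s'$ and $s_0$ are independent of everything else and may be ignored.

Suppose $\Lambda=2e_\rho e_q$. The $n$ sampled states are uniform and independent of $z$, and they are distinct with probability at least $3/4$. Given distinct states, the triples $(\mathsf b,\mathsf c,r)$ are independent. In each triple, $(\mathsf b,\mathsf c)$ is uniform and $\E[z_s\mid\mathsf b,\mathsf c]=e_\rho\mathsf b$. The reward is therefore Bernoulli with conditional mean
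\[
\frac12-\frac{\mathsf c}4+\frac{\tau\Lambda\mathsf b}2-\tau e_qe_\rho\mathsf b=\frac12-\frac{\mathsf c}4 .
\]
This does not depend on $\tau$, which proves the claim in this case.

Otherwise $z=0$ and $\Lambda=1/(32\sqrt n)$. The two reward means lie in $[1/5,3/5]$ and differ by $\Lambda$. The Kullback--Leibler divergence per sample is thus at most $7\Lambda^2$. Pinsker's inequality bounds the total variation by $\sqrt{7n\Lambda^2/2}<1/4$.

For any output $\hat\pi$, at least one of the two events $\{\nu_{\hat\pi}(\mathsf b\ne\tau)\ge1/2\}$, $\tau=\pm1$, occurs. Hence for some $\tau$ the corresponding event has $\mathbb P_\tau$-probability at least $(1-1/4)/2>1/3$. The same is then true for some fixed $z$. On that event, \eqref{eq:lbgap} is at least $\Lambda/2$. \qed

\section{Proof of Proposition~\ref{prop:sep}}
Write functions of the three actions as vectors. Let
\[
R=(1,1,0),\qquad \mu=\big(\tfrac12,\tfrac14,\tfrac14\big),\qquad \chi=(0,1,-1),\qquad \phi(a)=\tfrac1{\sqrt2}\big(1,\chi(a)\big)^\top .
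\]
Take $w_0=0$ and
\[
\pi_w=\Big(\frac12-\psi,\ \frac12-\frac q4+\psi,\ \frac q4\Big),\qquad
q=\frac1{1+e^w},\qquad \psi=\varrho\sin\frac w{4\sqrt\varrho}.
\]
The first two probabilities are at least $0.24$. Their first derivatives are at most $0.07$ and their second derivatives at most $1/8$ in absolute value. The first two derivatives of $\log q$ are bounded by $1$. So Assumption~\ref{a:pol} holds.

We have $g=q/4$ and $J'=(1-q)g$. Thus $g(0)=1/8$, and $g\le4J'$ whenever $g\le3/16$, which gives $\edom=0$. Next, $\rho_w=1+(1-q)\chi+(-2\psi,4\psi,0)$, so $\epsilon_\rho(w)\le\sqrt6\varrho$. Approximating $Q_w$ by a constant gives $\epsilon_q(w)\le1/2$. Hence $\delta(\R)\le2\varrho$.

With $\bar\chi=\E_{\pi_w}\chi=(1-q)/2+\psi$, a direct calculation gives
\[
A_w=\frac12\begin{pmatrix}1-\gamma&-\gamma\bar\chi\\0&1/2\end{pmatrix},\qquad
b=\frac1{\sqrt2}\begin{pmatrix}3/4\\1/4\end{pmatrix},\qquad
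c_w=\frac{1-\gamma}{\sqrt2}\begin{pmatrix}1\\\bar\chi\end{pmatrix}.
\]
Since $\|A_w\|\le1$ and $\det A_w=(1-\gamma)/8$, Assumption~\ref{a:inv} holds with $\lambda=(1-\gamma)/8$. Moreover $\omega_w=\sqrt2(1,2\bar\chi)^\top$. Therefore $\widetilde J=\omega_w^\top b=1-q/4+\psi/2$, and
\[
\widetilde J'(w)=(1-q)g(w)+\frac{\sqrt\varrho}8\cos\frac w{4\sqrt\varrho}.
\]
The function $g$ is decreasing. Let $w_1>0$ satisfy $g(w_1)=\sqrt\varrho/8$, and choose $w_2\in[w_1,w_1+8\pi\sqrt\varrho]$ at which the cosine equals $-1$. Then $\widetilde J'(w_2)<0$, so the flow started at $0$ never passes $w_2$. Since $|(\log g)'|\le1$, its gap is always at least
\[
g(w_2)\ge e^{-8\pi\sqrt\varrho}\,\frac{\sqrt\varrho}8\ge\frac{\sqrt\varrho}{11}.
\]
This proves the proposition. \qed

\end{document}
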